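# Limits of Gauged Variational Inference on Ice Models and Permanents

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauged mean-field (G-MF) and gauged belief propagation (G-BP), due to Ahn, Chertkov and Shin, bound a partition function from below by optimizing over real $2\times2$ gauges that keep all factors non-negative. The bounds can be refined by clamping variables and gauging again. We determine what this achieves on weighted orientations with prescribed out-degrees, a class containing the ice model and the permanent. On every loopless graph and for all positive weights, each term of such a refinement is at most the weight of one heaviest configuration, however gauges and clamps are interleaved. The result is stable under sufficiently small softening of the degree constraints. Consequently, every $d$-regular graph with $m$ edges and even $d\ge4$ carries a strictly positive model for which a constant-factor approximation needs $\Omega(2^{(1-\log_2(2d)/d)m})$ terms, whereas $2^m$ terms always suffice. The bound on each term extends to complex gauges for permanents and for generic weights, although it fails for the unweighted ice model.

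## 1 Introduction

Variational methods estimate the partition function $Z$ of a graphical model (GM) by solving an optimization problem. Mean-field (MF) always returns a lower bound, but it cannot represent correlations. Belief propagation (BP) is often more accurate, but it is a lower bound only for special classes of models.

Ahn, Chertkov and Shin [1] combined MF with the gauge transformations of Chertkov and Chernyak [2], which change the factors and preserve $Z$. Their bounds G-MF and G-BP are valid for every GM, and they proved both exact on paths and alternating cycles. They also proposed an error correction that clamps variables in the transformed model and optimizes a new gauge for each resulting subproblem. Iterating this correction eventually recovers $Z$. This raises the question of how many subproblems are needed. Since each subproblem may use its own basis, one might hope for far fewer than plain enumeration requires.

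Earlier work does not settle this question. Weller and Domke [3] showed that clamping improves MF. Jain, Koehler and Mossel [4] proved lower bounds for broad families of variational distributions, with the model kept in its given basis. Neither argument controls a change of basis that depends on the model and on all previous clamps. Such changes can be very effective: Borbényi and Csikvári [5] found a complex gauge that makes the ice model non-negative and exhibits Schrijver's exponential lower bound [6] as a single term.

**Contribution.** We solve the gauge optimization of [1], including adaptive refinements of any depth, for all weighted orientation models with prescribed out-degrees.

- With real gauges, the best possible term equals the maximum weight of a configuration (Theorem 1). In particular, G-MF and G-BP both equal this weight. For the permanent, they return the weight of one permutation.
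- On every regular graph of even degree $d\ge4$, there is a strictly positive model for which the correction needs $\Omega(2^{(1-\log_2(2d)/d)m})$ terms to reach a constant fraction of $Z$ (Corollary 2). The exponent is optimal as $d\to\infty$. On bipartite graphs, the factors have the form displayed in the experimental section of [1], with a large interaction strength depending on the graph.
- Complex gauges do not help for permanents or for generic weights. Thus the gain from the gauge of [5] is unavailable over the reals, and an arbitrarily small perturbation of the weights destroys it.

The proof uses graph covers, which are familiar from Vontobel's description of the Bethe approximation [7]. Comparing partition functions of covers is not enough here, because Schrijver's bound holds on every cover of an ice model. We instead cut edges in covers to obtain matrices that every permitted gauge must keep non-negative. Two ingredients come from earlier work: the cyclic splicing of covers used by Abért, Csikvári, Frenkel and Kun [8, Construction 5.1], and the expansion of the ice rule into pairings [6, 9].

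## 2 Preliminaries

### 2.1 Graphical model

**Forney-style model.** Let $G=(V,E)$ be a finite graph. Parallel edges are allowed and loops are not. Each edge has a designated first end and carries a bit $x_e$. A model $M$ assigns to each vertex $a$ a factor $f_a(x_a)$, where $x_a$ lists the incident bits. Write
$$w_M(x)=\prod_{a\in V}f_a(x_a),\qquad Z(M)=\sum_x w_M(x).$$
The model is *non-negative* if all its factors are. In that case, put $W(M)=\max_x w_M(x)$. The *clamped* model $M|_{e=y}$ is obtained by substituting $x_e=y$ in both incident factors and deleting $e$.

**Orientation model.** Read $x_e=1$ as directing $e$ away from its first end, and $x_e=0$ as the opposite direction. Consider factors
$$f_a(x_a)=\varphi_a(\mathrm{out}_a(x_a))\prod_{e\ni a}w_{a,e}(x_e),\qquad \varphi_a\ge0,\quad w_{a,e}>0,\tag{1}$$
where $\mathrm{out}_a$ is the out-degree. We call (1) an *orientation model* if each $\varphi_a$ is non-zero at exactly one integer $r_a$, and $Z>0$. An orientation is *valid* if its out-degrees are $(r_a)$. A clamping of an orientation model is again an orientation model, provided that its partition function is positive.

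A *softening* of an orientation model is a sequence of models $M^{(\nu)}$ of the form (1), with the same graph and weights $w_{a,e}$, such that $\varphi_a^{(\nu)}\to\varphi_a$ for all $a$. The constant sequence is allowed.

The *ice model* on a graph with even degrees has $r_a=\deg(a)/2$ and all non-zero factor values equal to 1. It counts Eulerian orientations.

### 2.2 Mean-field and gauge transformation

For a non-negative model $M$ and a product distribution $q$ on its edges, let
$$\mathrm{MF}(M,q)=\exp\Big(\sum_x q(x)\log\frac{w_M(x)}{q(x)}\Big).$$
Gibbs' inequality gives $\mathrm{MF}(M,q)\le Z(M)$.

A *gauge transformation* chooses an invertible $2\times2$ matrix $\Gamma_e$ for each edge. It applies $\Gamma_e$ to the index $x_e$ of the factor at the first end, and $\Gamma_e^{-\top}$ to that index at the second end. This preserves $Z$ [2].

G-MF is the supremum of $\mathrm{MF}(M',q)$ over product distributions $q$ and non-negative real gauge transforms $M'$ of $M$. G-BP restricts $q$ to the point mass at the all-zero configuration.

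### 2.3 Error correction

A *branch* of $M$ consists of distinct edges $e_1,\dots,e_{T-1}$, bits $y_1,\dots,y_{T-1}$, non-negative models $M_1,\dots,M_T$, and a product distribution $q$ on the edges of $M_T$, such that

- $M_1$ is a gauge transform of $M$;
- $M_{t+1}$ is a gauge transform of $M_t|_{e_t=y_t}$ for $t<T$.

Its *value* is $\mathrm{MF}(M_T,q)$. Let $\Psi_{\mathbb R}(M)$ and $\Psi_{\mathbb C}(M)$ be the suprema of branch values with real and complex gauges, respectively. Identity gauges and point masses show that
$$W(M)\le\Psi_{\mathbb R}(M)\le\Psi_{\mathbb C}(M).$$

A *scheme with $J$ terms* outputs a sum of $J$ branch values. We place no limit on the computation used to choose the branches.

This definition includes all the schemes of [1]. With $m=|E|$, G-MF and G-BP have one term, G-BP-single and G-BP-sequential have $m+1$ terms, and G-BP-multiple has $O(m^2)$ terms. It also includes recursion of any depth, with gauges and clamped edges chosen adaptively.

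## 3 Limits of gauge optimization

### 3.1 The optimal value

**Theorem 1.** *Let $N$ be an orientation model and let $(M^{(\nu)})$ be a softening of $N$.*

*(a) We have $\Psi_{\mathbb R}(M^{(\nu)})\to W(N)$. In particular, $\Psi_{\mathbb R}(N)=W(N)$.*

*(b) The same statements hold for $\Psi_{\mathbb C}$ under either of the following conditions:*

- *$\min(r_a,\deg(a)-r_a)\le1$ at every vertex;*
- *distinct valid orientations have distinct weights.*

Permutation gauges move any configuration to zero, so G-MF and G-BP on $N$ both equal $W(N)$. If every valid orientation has weight 1, a real scheme with $J$ terms outputs at most $J$. For $J\le Z(N)$, listing $J$ valid orientations attains this.

The proof is in the appendices. It divides the strongly connected components of a valid orientation into two kinds. In a *frozen* component, covers of large girth have no more weight per sheet, asymptotically, than a single orientation. Gauges may act non-trivially there, but they gain nothing. In a *live* component, non-negativity allows a gauge only to rescale or exchange the two values of an edge. Clamping can turn parts of a live component into frozen ones, so the last step is to show that gauging these parts never frees the remaining live edges.

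### 3.2 The number of correction terms

For every non-negative model with $m$ edges and every $J\le2^m$, the $J$ heaviest configurations have total weight at least $J2^{-m}Z$. Gauges can barely improve this worst-case guarantee.

**Corollary 2.** *Let $G$ be $d$-regular with $m$ edges, where $d\ge4$ is even. There is $\beta_0(G)$ such that, for $\beta\ge\beta_0(G)$, every real scheme with $J$ terms for the strictly positive model*
$$f_a(x_a)=\exp\big(-\beta\,|\mathrm{out}_a(x_a)-\mathrm{in}_a(x_a)|\big)\tag{2}$$
*has output*
$$\widehat Z\ \le\ 2J\ \le\ 2J\cdot2^{-(1-\log_2(2d)/d)\,m}\,Z.\tag{3}$$
*There is also a strictly positive model on $G$ for which (3) holds for all complex schemes.*

*Proof.* As $\beta\to\infty$, the models (2) converge to the ice model, which has $W=1$. Theorem 1(a) gives $\Psi_{\mathbb R}\le2$ for large $\beta$. Schrijver's inequality [6], also verified in Section 3.4, states that a graph with even degrees has at least
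$$Z_{\mathrm P}(G)=\prod_a 2^{-\deg(a)/2}\binom{\deg(a)}{\deg(a)/2}$$
Eulerian orientations. Since $\binom d{d/2}\ge2^d/\sqrt{2d}$ and $|V|=2m/d$, we obtain $Z\ge Z_{\mathrm P}(G)\ge2^m(2d)^{-m/d}$.

For complex schemes, number the edges $1,\dots,m$. In (2), give the value 1 of edge $j$ the additional weight $\tau^{2^j}$ at its first end. Take $\tau>1$ so close to 1 that the product of all these weights is below 2. Distinct Eulerian orientations now have distinct weights in $[1,2)$, so Theorem 1(b) applies. ∎

If $G$ is bipartite, place all first ends on one side. Then (2) becomes $\exp(-\beta|h_0(x_a)-h_1(x_a)|)$, where $h_y$ counts the incident bits equal to $y$. This is the formula displayed in [1, Section 4], although the experiments there use different parameter choices.

The underlying ice models need not be difficult for BP. Uniform messages form a BP fixed point with value $Z_{\mathrm P}$. For fixed even $d$ and girth tending to infinity, $\log Z=\log Z_{\mathrm P}+o(m)$ [10].

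### 3.3 The permanent

Let $A$ be a non-negative $n\times n$ matrix with $\operatorname{per}A>0$. Form the bipartite graph of its positive entries, with rows as first ends. Set $r_a=1$ at rows and $r_a=\deg(a)-1$ at columns. Give the value 1 on edge $jk$ the weight $A_{jk}$ at its row, and let all other weights be 1. This is the usual perfect-matching model, with $Z=\operatorname{per}A$. It satisfies the first condition of Theorem 1(b).

**Corollary 3.** *For this model,*
$$\Psi_{\mathbb R}=\Psi_{\mathbb C}=\max_{\pi\in S_n}\prod_{j=1}^nA_{j\pi(j)}.$$
*For the all-ones matrix, an output of at least $\delta\operatorname{per}A$ requires at least $\delta\,n!$ terms.*

By comparison, the Bethe approximation of the same model always lies between $2^{-n/2}\operatorname{per}A$ and $\operatorname{per}A$ [11, 12]. On the all-ones matrix, a gauged scheme therefore needs $2^{-n/2}n!$ terms just to match the Bethe lower bound.

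### 3.4 Real and complex gauges

Theorem 1(b) needs some hypothesis. To see this, we recall the gauge of Borbényi and Csikvári [5]. Let $s_e$ indicate that $e$ leaves $a$. The ice factor is
$$\frac1{2\pi}\int_0^{2\pi}\prod_{e\ni a}\exp\big(i\theta(2s_e-1)\big)\,d\theta.$$
Apply
$$Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\ i&-i\end{pmatrix}$$
to every index $s_e$. This is a gauge transformation, because the indicators at the two ends of an edge are complementary and $Q^\top Q$ exchanges the two coordinates. At a vertex of degree $d$, the new factor on an input with $j$ ones equals
$$\frac{2^{d/2}}{2\pi}\int_0^{2\pi}\cos^{d-j}\theta\,\sin^j\theta\,d\theta\ \ge0.$$
The all-zero configuration has weight $Z_{\mathrm P}$. Together with Theorem 1, this gives
$$\Psi_{\mathbb R}=1,\qquad \Psi_{\mathbb C}\ge Z_{\mathrm P}$$
for the ice model. On 4-regular graphs the ratio is at least $(3/2)^{|V|}$. Under the perturbation used in Corollary 2, however, the weighted ice model has $\Psi_{\mathbb C}\to1$ as $\tau\downarrow1$. The optimal complex bound is thus discontinuous in the weights.

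## 4 Conclusion and future research

On orientation models, no term produced by real gauging and clamping exceeds the weight of a single configuration. As the degree grows, the worst-case cost of error correction approaches that of full enumeration.

The result has two limits. First, it concerns invertible $2\times2$ gauges on the given graph, and sums of branch values. It does not cover enlarging alphabets or merging vertices, and it does not bound the running time of methods that reuse or multiply subproblems. Second, the threshold $\beta_0(G)$ comes from compactness. We do not know how large it must be, or how much adaptive gauging can gain at a fixed temperature on large connected graphs.

## A Covers and components

Absolute values and inequalities for matrices and tensors are entrywise.

### A.1 Cutting edges in a cover

A *$k$-cover* $H$ of $G$ has $k$ copies of each vertex. Each edge is replaced by a perfect matching between the copies of its ends, and the matching edges are its *lifts*. Copying the factors of $M$ gives a model on $H$, with partition function $Z_H(M)$. For a model on a subgraph of $G$, we use the restriction of $H$. Every cover of a subgraph extends to a cover of $G$.

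For $L\subseteq E$, cut every lift of every edge of $L$ into two half-edges. The *cut tensor* $Z_H^L(M)$ is indexed by assignments $\xi$ of bits to these half-edges. Its entry at $\xi$ is the sum, over the bits of the uncut edges, of the product of all factors. The two halves of a cut edge may receive different bits. We *rejoin* an edge by equating its two bits and summing over their common value.

If we cut only $j$ specified lifts of one edge $e$, we obtain a $2^j\times2^j$ matrix, called their *environment*. Its rows are indexed by the bits at the first ends.

We use two elementary facts.

**Covariance.** The two gauge matrices cancel on every uncut edge. Hence gauges outside $L$ do not change $Z_H^L$. Likewise, a gauge transformation changes an environment $R$ of $j$ lifts of $e$ into
$$\Gamma_e^{\otimes j}R\,(\Gamma_e^{\otimes j})^{-1}.\tag{4}$$

**Lifting.** If a branch has value at least $v$, then
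$$Z_H(M_t)\ge v^k\quad\text{for every $t$ and every $k$-cover $H$.}\tag{5}$$
Indeed, copying $q$ independently to the lifted edges raises its MF value to the power $k$. This proves (5) for $t=T$. For earlier $t$, gauges preserve $Z_H$, and clamping a non-negative model cannot increase it.

### A.2 Components

Let $z$ be a valid orientation of an orientation model $N$. A *component* is a strongly connected component of $z$ containing at least one edge. We regard a component $K$ as an orientation model on its induced subgraph. It keeps the weights $w_{a,e}$, and its factors require the out-degrees $r_a^K$ that $z$ has within $K$.

An assignment to the half-edges above $E(K)$ in a cover is *admissible* if every copy of every $a\in V(K)$ has exactly $r_a^K$ outgoing half-edges.

**Lemma 4.** *(i) The components do not depend on $z$. The valid orientations of $N$ are exactly those that agree with $z$ outside the components and are valid on each component.*

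*(ii) If $K$ is a component and $Z_H^{E(K)}(N)(\xi)>0$, then $\xi$ is admissible.*

*(iii) In any cover of an orientation model, the environment of a single lift is diagonal.*

*Proof.* Let $E(U)$ denote the edges with both ends in $U\subseteq V$. In every valid orientation, the number of arcs leaving $U$ is $\sum_{a\in U}r_a-|E(U)|$. Call $U$ *closed* if this number is zero. The closed sets determine reachability. They therefore determine the components and the directions of all other edges, which proves (i).

For (ii), extend $\xi$ to an assignment of positive weight. It has $k\sum_a r_a=k|E|$ outgoing half-edges. Each uncut edge supplies one, so $\xi$ supplies $k|E(K)|$.

Let $U_1$ be the set of vertices reachable from $K$ in $z$, including $V(K)$, and let $U_2=U_1\setminus V(K)$. Both sets are closed. For $U\in\{U_1,U_2\}$, the copies of vertices in $U$ require $k|E(U)|$ outgoing half-edges. The lifts of $E(U)$ already supply that many, so no lifted edge leaves the copies of $U$. Every edge with exactly one end in $K$ crosses the boundary of $U_1$ or of $U_2$. All its lifts are therefore directed as in $z$, and $\xi$ is admissible.

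For (iii), unequal bits on the only cut edge would give $k|E|\pm1$ outgoing half-edges, which is impossible. ∎

For an arc $e$ of $z$ with ends $a,b$, let
$$\lambda_e=\frac{w_{a,e}(1-z_e)\,w_{b,e}(1-z_e)}{w_{a,e}(z_e)\,w_{b,e}(z_e)}.$$
Let $B_z$ be the matrix whose $(a,b)$ entry is the sum of $\lambda_e$ over the arcs $a\to b$ of $z$.

Call a set of arcs *balanced* if its in-degree and out-degree agree at every vertex. The valid orientations of a cover are obtained from the lift of $z$ by reversing a balanced set. Thus
$$Z_H(N)=w_N(z)^k\sum_{F\text{ balanced}}\ \prod_{e\in F}\lambda_e,\tag{6}$$
where each lift inherits the number $\lambda_e$ of its base edge.

A component is *frozen* if it has a valid orientation $z$ for which the spectral radius $\rho(B_z)$ is at most 1. Otherwise it is *live*.

**Lemma 5.** *If $N$ has no live component, then $\inf_H Z_H(N)^{1/k}\le W(N)$, where the infimum is over all $k$ and all $k$-covers $H$.*

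*Proof.* By Lemma 4(i), we can choose a valid $z$ whose spectral radius is at most 1 on every component. The matrix $B_z$ is block triangular, so $\rho(B_z)\le1$. Hence $\operatorname{tr}B_z^\ell\le|V|$ for all $\ell$.

There are covers of arbitrarily large girth. For example, index the sheets by $\mathbb Z_2^E$, and let edge $e$ change coordinate $e$. A cycle of this cover projects to a closed non-backtracking walk that uses each edge an even number of times. The girth therefore at least doubles, and the construction can be repeated.

Fix $0<\theta<1$, and let $H$ be a $k$-cover of girth at least $g$. Every balanced set is an arc-disjoint union of directed cycles $C$. Consequently,
$$\sum_F\prod_{e\in F}(\theta\lambda_e)\le\prod_C\Big(1+\prod_{e\in C}\theta\lambda_e\Big)\le\exp\Big(k\sum_{\ell\ge g}\theta^\ell\operatorname{tr}B_z^\ell\Big)\le\exp\Big(\frac{k|V|\theta^g}{1-\theta}\Big).$$
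The middle inequality holds because a rooted cycle is determined by its projected closed walk and its starting sheet. Since $|F|\le k|E|$, equation (6) gives
$$Z_H(N)^{1/k}\le W(N)\,\theta^{-|E|}\exp\Big(\frac{|V|\theta^g}{1-\theta}\Big).$$
Let $g\to\infty$ and then $\theta\to1$. ∎

## B Rigidity of live components

Throughout this appendix, $K$ is a live component, considered as a model in its own right. Probabilities refer to the distribution proportional to configuration weight.

A value $y$ is *favoured* at an edge $e$ if, in some cover of $K$, some lift of $e$ equals $y$ with probability greater than $1/2$. An edge may have zero, one or two favoured values.

**Lemma 6.** *In a cover of $K$, condition some lifts on values favoured at their base edges, and assume that this event has positive probability. If another lift, of an edge $e$, then equals $y$ with probability greater than $1/2$, the value $y$ is favoured at $e$.*

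*Proof.* Suppose a lift $\tilde g$ of $g$ is conditioned on the favoured value $y'$. By Lemma 4(iii), some cover has a lift of $g$ with environment $\operatorname{diag}(\alpha_0,\alpha_1)$, where $\alpha_{y'}>\alpha_{1-y'}$.

Take $s$ copies of that cover. Cut $\tilde g$ and the $s$ distinguished lifts. In cyclic order, join the first end of each cut edge to the second end of the next. The result is a cover of $K$. Summing over the added copies forces both halves of $\tilde g$ to have the same bit $x$, and multiplies the weight by $\alpha_x^s$.

Do this at every conditioned lift. As $s\to\infty$, the distribution on the original cover converges to the conditional distribution. The strict inequality therefore holds in an unconditioned cover for some finite $s$. ∎

Call $K$ *two-sided* if both values are favoured at every edge. Call it *flat* if $r_a^K=\deg_K(a)/2$ at every vertex, all valid orientations have equal weight, and some vertex has degree at least 4.

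**Lemma 7.** *Every live component is two-sided or flat.*

*Proof.* Call an edge *tied* if it has no favoured value. By Lemma 6, a lift of a tied edge is uniformly distributed under every feasible conditioning on favoured values.

We first find a valid orientation $z$ in which every untied edge has a favoured value. Condition the untied edges of $K$ one at a time. If the next edge has a strictly more probable value, choose it. This value is favoured by Lemma 6. Otherwise both values are feasible, and we choose a favoured one. Finally, extend the assignment to a valid orientation $z$. It is strongly connected by Lemma 4(i).

For $\ell\ge2$, let $H_\ell$ be the cover with vertex set $V(K)\times\mathbb Z_\ell$ in which each arc $a\to b$ of $z$ lifts to the arcs $(a,j)\to(b,j+1)$.

*Case 1: no edge is tied.* Fix an arc $e:a\to b$ of $z$, and let $\tilde e$ be its lift from layer $\ell-1$ to layer 0. Condition all other arcs from layer $\ell-1$ to layer 0 to agree with $z$.

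A balanced set has the same number of arcs from each layer to the next. Under our conditioning, it is therefore either empty or a single cycle of length $\ell$ through $\tilde e$. The odds that $\tilde e$ is reversed are exactly
$$\lambda_e\,(B_z^{\ell-1})_{ba}.$$
The matrix $B_z$ is irreducible, and $\rho(B_z)>1$ because $K$ is live. Hence these odds are unbounded in $\ell$. Lemma 6 shows that $1-z_e$ is favoured, as is $z_e$. Thus $K$ is two-sided.

*Case 2: every edge is tied.* Taking expected out-degrees gives $r_a^K=\deg_K(a)/2$. Reversing all edges therefore preserves validity. On valid orientations, the weight is proportional to $\exp h(x)$, where $h(x)=\sum_e h_e(2x_e-1)$ for some real numbers $h_e$. Uniform marginals give $\mathbb E h=0$. Pairing each orientation with its reverse yields
$$\sum_{x\text{ valid}}h(x)\sinh h(x)=0.$$
So $h$ vanishes on all valid orientations, and their weights are equal. If every degree were 2, then $z$ would be a directed cycle with $\prod_e\lambda_e=1$, and $K$ would be frozen. Hence $K$ is flat.

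*Case 3: both kinds of edge occur.* By connectivity, some vertex $a$ meets an untied edge $g$ and $s\ge1$ tied edges. Under any feasible conditioning on favoured values, the expected number of outgoing tied edges at a copy of $a$ is $s/2$. Conditioning all untied edges of $K$ on $z$ makes this number deterministic. Thus exactly $s/2$ tied edges leave $a$ in $z$.

Suppose $g$ leaves $a$ in $z$; the other case is symmetric. Choose a tied edge $g'$ entering $a$. There is a closed directed walk that starts with $g$ and ends with $g'$. If its length is $\ell$, it lifts to a directed cycle through $(a,0)$ in $H_\ell$. Reversing this cycle changes only the lifts of $g$ and $g'$ at $(a,0)$.

Now condition the untied edges at $(a,0)$, other than the lift of $g$, to agree with $z$. The number of outgoing tied edges at $(a,0)$ is $s/2$ if that lift is not reversed, and $s/2+1$ if it is. The second event has positive probability. The expectation therefore exceeds $s/2$, a contradiction. ∎

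Call an eigenvalue *dominant* if it is algebraically simple and strictly larger in modulus than every other eigenvalue. Let $\mathbf e_0,\mathbf e_1$ be the standard basis, and put
$$\omega=\mathbf e_0\otimes\mathbf e_1+\mathbf e_1\otimes\mathbf e_0.$$

**Lemma 8.** *Let $K$ be flat and $e\in E(K)$. In some 2-cover, the environment of the two lifts of $e$ has a dominant eigenvalue with left and right eigenvector $\omega$.*

*Proof.* We first remove the weights. Fix a valid orientation. Reversing a directed cycle preserves its weight, so $\prod\lambda_g=1$ on every directed cycle. By strong connectivity, there are numbers $p_a>0$ such that $\lambda_g=p_a/p_b$ for every arc $g:a\to b$.

Multiply the weight of each outgoing half-edge at $a$ by $p_a$. This multiplies $f_a$ by a constant and makes every $\lambda_g$ equal to 1. Positive diagonal gauges and further constant factors then turn $K$ into the ice model. These operations change the environment only by a positive scalar and conjugation by $D\otimes D$, with $D$ diagonal. Since $\omega$ is a left and right eigenvector of $D\otimes D$, it suffices to treat the ice model.

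At a vertex of degree $2s$, the ice factor equals
$$\frac1{s!}\sum_{\text{pairings of its half-edges}}\ \prod_{\text{pairs}}\mathbf 1[\text{one enters and the other leaves}].$$
Insert this expansion in a 2-cover with both lifts of $e$ cut. Each choice of pairings decomposes the edges into closed trails, which contribute a factor 2 each, and two trails connecting the four cut ends. A trail from a first end to a second end forces equal bits. A trail between two first ends, or two second ends, forces unequal bits. The environment is therefore
$$R=\alpha I+\gamma\mathsf S+\kappa\,\omega\omega^\top,\qquad\alpha,\gamma,\kappa\ge0,$$
where $\mathsf S$ exchanges the tensor factors. Its eigenvalue on $\omega$ is $\alpha+\gamma+2\kappa$. The other eigenvalues are $\alpha+\gamma$, twice, and $\alpha-\gamma$. It remains to find a cover with $\kappa>0$.

Split an Euler tour of $K$, at a vertex of degree at least 4, into non-empty closed trails $C_1$ and $C_2$ with $e\in C_1$. Take the 2-cover that exchanges the sheets along exactly one edge of $C_2$. The walk $C_1C_2C_1^{-1}C_2$ lifts to an Euler tour of this cover, and it traverses the two lifts of $e$ in opposite directions. Pairing consecutive half-edges along the tour connects the two first ends to each other. Hence $\kappa>0$. ∎

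**Lemma 9.** *Let $e\in E(K)$, and let $\Gamma^{(\nu)}$ be invertible complex $2\times2$ matrices whose rows have Euclidean length 1. If $K$ is flat, assume that they are real. Suppose that every environment $R$ of $j\in\{1,2\}$ lifts of $e$, in every cover of $K$, is a limit of matrices $R^{(\nu)}$ satisfying*
$$(\Gamma^{(\nu)})^{\otimes j}\,R^{(\nu)}\,\big((\Gamma^{(\nu)})^{\otimes j}\big)^{-1}\ge0.$$
*Then every limit point of $|\Gamma^{(\nu)}|$ is a permutation matrix.*

*Proof.* We suppress $\nu$. A dominant eigenvalue persists under small perturbations, and its eigenvectors can be chosen to vary continuously. By the Perron–Frobenius theorem, the left and right dominant eigenvectors of a non-negative matrix are scalar multiples of non-negative vectors. We treat the two cases of Lemma 7.

*$K$ is two-sided.* There are two diagonal environments whose dominant eigenvectors are $\mathbf e_0$ and $\mathbf e_1$, respectively. Put the dominant right eigenvectors of their approximations in the columns of a matrix $X$, and the dominant left eigenvectors in the rows of a matrix $Y$. We may arrange that $X,Y\to I$.

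Each column of $\Gamma X$ and each row of $Y\Gamma^{-1}$ is a scalar multiple of a non-negative vector. There is thus no cancellation in their products, and
$$|Y\Gamma^{-1}|\;|\Gamma X|=|YX|\longrightarrow I.$$
The row lengths of $|\Gamma X|$ tend to 1. Since both matrices on the left are non-negative, $|Y\Gamma^{-1}|$ is bounded. Every limit point of $|\Gamma|$ is therefore a non-negative matrix with a non-negative inverse. Such a matrix has exactly one non-zero entry in each row and column. Its rows have length 1, so it is a permutation matrix.

*$K$ is flat.* Take $R$ from Lemma 8. Its approximations are real, because $\Gamma$ and their conjugates are real. They have real dominant right and left eigenvectors $\omega_r,\omega_l\to\omega$.

Let $\mathcal C\subset\mathbb R^2$ be the cone spanned by the rows of $\Gamma$. The vector $(\Gamma\otimes\Gamma)\omega_r$ has no two entries of opposite sign. Hence the quadratic form $u\mapsto\langle u\otimes u,\omega_r\rangle$ does not change sign on $\mathcal C$. On the unit circle, this form converges uniformly to $2u_0u_1$, which changes sign across each coordinate axis. So $\mathcal C$ lies within angle $o(1)$ of a quadrant.

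The same argument with $\omega_l$ applies to the cone spanned by the columns of $\Gamma^{-1}$. This is the dual cone of $\mathcal C$, so the two opening angles sum to $\pi$. Each is at most $\pi/2+o(1)$, and hence both tend to $\pi/2$. The rows of $\Gamma$ therefore approach the two boundary directions of a quadrant. ∎

## C Proof of Theorem 1

Write $\Psi$ for $\Psi_{\mathbb R}$ in part (a) and for $\Psi_{\mathbb C}$ in part (b). Under either condition in (b), no clamping of $N$ has a flat component. Indeed, a flat component has a vertex with at least two incoming and two outgoing edges. It also gives two valid orientations of $N$ with equal weight. Lemma 9 is therefore available for every live component that arises below.

Since $\Psi(M^{(\nu)})\ge W(M^{(\nu)})\to W(N)$, only the upper bound needs proof. Suppose it fails. After passing to a subsequence, each $M^{(\nu)}$ has a branch of value at least a fixed $v>W(N)$, and $T$, $(e_t)$ and $(y_t)$ do not depend on $\nu$. We suppress $\nu$ and pass to further subsequences finitely many times. Every $o(1)$ refers to $\nu\to\infty$ with the cover fixed.

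Let $\Gamma_{e,t}$ be the product of all gauges applied to $e$ up to the model $M_t$. This model is determined by the matrices $\Gamma_{e,t}$ on its own edges and by the pairs $(\Gamma_{e_s,s},y_s)$ with $s<t$.

Multiplying the rows of one $\Gamma_{e,t}$ by positive numbers applies a positive diagonal gauge to $M_t$. If $e=e_t$, it also multiplies two factors of each later model by reciprocal positive constants. Non-negativity and the branch value are preserved, so we may assume that all rows have length 1. We may also exchange the rows of any $\Gamma_{e,t}$, provided that we relabel $y_t$ or $q$ accordingly.

**Invariant.** For each $t$ we construct an orientation model $N_t$ by clamping some of $e_1,\dots,e_{t-1}$ in $N$. The set $L_t$ of edges in its live components will contain none of $e_1,\dots,e_{t-1}$. Let $M_t^\circ$ be $M_t$ with the gauges $\Gamma_{e,t}$ undone for $e\in L_t$. This model need not be non-negative. We maintain, for every cover $H$,
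$$\big|Z_H^{L_t}(M_t^\circ)\big|\le Z_H^{L_t}(N_t)+o(1).\tag{7}$$
For $t=1$, take $N_1=N$. Gauges outside $L_1$ do not change the cut tensor, so (7) follows from $M^{(\nu)}\to N$.

**Step 1: the gauges on live edges are asymptotically trivial.** Assume (7), and let $K$ be a live component of $N_t$. Rejoining the edges above $L_t\setminus E(K)$ preserves (7), by the triangle inequality. Lemma 4(ii) then shows that $Z_H^{E(K)}(M_t^\circ)(\xi)=o(1)$ for every inadmissible $\xi$.

In $M_t^\circ$, no operation has been applied to the indices of edges of $K$. By (1), each factor depends on these indices only through their out-degree and the product of their original weights $w_{a,e}$. All admissible assignments have the same out-degrees. Hence there is a scalar $c_H$, depending on $\nu$ but not on $\xi$, such that
$$Z_H^{E(K)}(M_t^\circ)=c_H\,Z_H^{E(K)}(K)+o(1).$$
Rejoining all edges gives $Z_H(M_t)=c_HZ_H(K)+o(1)$. By (5), the left side is at least $v^k>0$. Therefore
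$$\frac{Z_H(K)}{Z_H(M_t)}\;Z_H^{E(K)}(M_t^\circ)\longrightarrow Z_H^{E(K)}(K).$$

Fix $e\in E(K)$, and rejoin everything except one or two lifts of $e$. We find that every environment of these lifts in $K$ is a limit of positive multiples of the corresponding environments in $M_t^\circ$. By (4), conjugating the latter by $\Gamma_{e,t}$ or its tensor square gives environments in $M_t$, which are non-negative. Lemma 9 applies. After passing to a subsequence and exchanging rows where necessary,
$$|\Gamma_{e,t}|\to I\qquad\text{for all }e\in L_t.\tag{8}$$

By (8), applying or undoing these gauges changes the absolute values of a bounded tensor by $o(1)$. The tensor in (7) is bounded, so
$$0\le Z_H^{L_t}(M_t)\le Z_H^{L_t}(N_t)+o(1).\tag{9}$$

**Step 2: the invariant survives a clamp.** Let $t<T$ and $M'=M_t|_{e_t=y_t}$. We choose $N_{t+1}$ so that $L_{t+1}\subseteq L_t\setminus\{e_t\}$ and
$$0\le Z_H^{L_{t+1}}(M')\le Z_H^{L_{t+1}}(N_{t+1})+o(1).\tag{10}$$

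If $e_t\notin L_t$, set $N_{t+1}=N_t$. Clamping removes non-negative summands from each entry of $Z_H^{L_t}(M_t)$, so (9) gives (10).

If $e_t\in L_t$, set $N_{t+1}=N_t|_{e_t=y_t}$. In (9), give every half-edge above $e_t$ the bit $y_t$. Rejoining all other edges in the trivial cover gives
$$v\le Z(M')\le Z(N_{t+1})+o(1).$$
Thus $N_{t+1}$ has positive partition function and is an orientation model. The clamp affects only the component containing $e_t$, so $L_{t+1}\subseteq L_t\setminus\{e_t\}$. In a general cover, rejoining the edges above $L_t\setminus(L_{t+1}\cup\{e_t\})$ gives (10).

In both cases, $M_{t+1}^\circ$ is obtained from $M'$ by undoing $\Gamma_{e,t}$ on $L_{t+1}$ and applying gauges outside $L_{t+1}$. By (8), the first operation changes the absolute values of the cut tensor by $o(1)$. The second leaves it unchanged. Hence (7) holds at time $t+1$.

**Step 3: the final mean-field bound.** By induction, (9) holds at time $T$. Put $L=L_T$, and pass to a subsequence along which the marginal of $q$ on $L$ converges to a product distribution $q^*$.

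For a $k$-cover $H$, let $\tilde q$ be the lifted product distribution on the edges above $L$. For an assignment $\eta$ to these edges, write $Z_H(\,\cdot\,;\eta)$ for the entry of the cut tensor in which both halves of each edge carry its bit in $\eta$. The lift of $q$ has MF value at least $v^k$. Applying Gibbs' inequality to the remaining edges, separately for each $\eta$, gives
$$k\log v\le\sum_\eta\tilde q(\eta)\log\frac{Z_H(M_T;\eta)}{\tilde q(\eta)}.\tag{11}$$
By (9), each $Z_H(M_T;\eta)$ is at most $Z_H(N_T;\eta)+o(1)$. In particular, all summands in (11) are bounded above.

First take $k=1$. If $q^*(\eta)>0$ and $Z(N_T;\eta)=0$, the right side of (11) tends to $-\infty$. Thus $q^*$ is supported on assignments that extend to valid orientations of $N_T$. By Lemma 4(ii), no two such assignments differ in exactly one edge. Since $q^*$ is a product distribution, it is a point mass at some $\eta^*$. If $L$ is empty, $\eta^*$ is the empty assignment.

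Let $N^*$ be $N_T$ with $L$ clamped to $\eta^*$. This is an orientation model whose components are the frozen components of $N_T$. For every fixed $k$-cover $H$, the distribution $\tilde q$ converges to the point mass at the lift of $\eta^*$. Taking the upper limit in (11) gives $v^k\le Z_H(N^*)$. Lemma 5 now yields
$$v\le W(N^*)\le W(N),$$
contrary to the choice of $v$. ∎
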